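\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\hat S}

\title{Random Order Suffices:\\ Constant Maximin Share for Subadditive Agents Arriving Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided among $n$ agents who arrive one at a time. Each must be served on arrival, and nothing is known about later valuations. Chawla, Huang, Kulkarni, Mehta and Shahkar asked whether all agents can simultaneously receive a constant fraction of their maximin share (MMS) with constant probability. For an adversarial arrival order, they showed that this is possible for submodular valuations and impossible for XOS valuations.

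We prove that for a uniformly random arrival order it is possible for all monotone subadditive valuations. For every $\delta\in(0,1)$, our algorithm gives all agents an $\Omega(\delta^5)$ fraction of their MMS with probability at least $1-\delta$, whatever the numbers of agents and goods. If no agent values a single good above a third of her MMS, or if the benchmark is the $1$-out-of-$2n$ share, a constant fraction is achieved with probability $1-O(1/n)$. Even offline, constant-MMS allocations for subadditive agents were shown to exist only in December 2026. We do not claim polynomial running time.

The proof uses the random order to reduce each agent's rivals to $O(\log n)$, and then overcomes these rivals with dual prices or with decoy bundles. A coupling of constantly many copies of the process turns a constant conditional chance of success into certainty.
\end{abstract}

\section{Introduction}

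A food pantry opens with a fixed stock and knows how many households will visit. It learns what a household needs only at the counter, and it cannot take back what it has handed out. The needs may be arbitrary, but the order of the visits is usually a matter of chance. Is this enough for the pantry to treat \emph{every} household fairly?

Formally, there is a set $M$ of indivisible goods, and $n$ agents with valuations over $M$ arrive one by one. Fairness is measured by the maximin share \cite{Bud11},
\[
\MMS(v)=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]} v(P_j),
\]
where the maximum is over partitions of $M$. An allocation is $\alpha$-MMS if every agent receives at least $\alpha$ times her share.

Offline, constant-MMS allocations are now known to exist throughout the hierarchy
\[
\text{additive}\subset\text{submodular}\subset\text{XOS}\subset\text{subadditive}.
\]
The subadditive case was a long-standing question, settled by Feige and Fine \cite{FF26} and by Neogi, Pashkovich and Swamy \cite{NPS26}. Both proofs first serve some of the agents and then run a local search over the rest, which repeatedly takes goods back.

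Online, the hierarchy splits. Against an oblivious adversary who picks both the valuations and their order, Chawla, Huang, Kulkarni, Mehta and Shahkar \cite{CHKMS26} achieve $1/24$-MMS with probability $0.423$ for submodular agents. For XOS agents they achieve $\Omega(1/\log n)$, and they show that $2/\log\log n$ cannot be achieved with constant probability, even when all goods are tiny. They give no algorithm for subadditive agents. Their hard instance presents the agents in a carefully chosen order, which suggests the following question.
\begin{quote}\itshape
If the valuations are adversarial but the order is random, which valuation classes admit a constant MMS guarantee for all agents, without any prior information?
\end{quote}
We show that the whole hierarchy does.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1)$ there is a randomized online algorithm, knowing only $n$ and $M$, that for any $n$ monotone subadditive agents arriving in uniformly random order produces a $c\delta^5$-MMS allocation with probability at least $1-\delta$.
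\end{theorem}

The dependence on $\delta$ is due to large goods. Without them we obtain an absolute constant with probability $1-O(1/n)$ (Corollary~\ref{cor:small}). The impossibility result of \cite{CHKMS26} holds in this same regime, so the assumption on the order cannot be dropped. No ratio above $1/2$ is possible even offline \cite{GHSSY22}. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Valuations}&\textbf{Arrivals}&\textbf{(Ratio, probability)}&\textbf{Reference}\\\hline\hline
Subadditive&offline&$(1/8,\ 1)$&\cite{FF26}\\\hline
Submodular&adversarial&$(1/24,\ 0.423)$&\cite{CHKMS26}\\\hline
XOS, tiny goods&adversarial&$(2/\log\log n,\ \Omega(1))$ impossible&\cite{CHKMS26}\\\hline\hline
Subadditive&random&$(\Omega(\delta^5),\ 1-\delta)$&Theorem~\ref{thm:main}\\\hline
Subadditive, $1$-out-of-$2n$ share&random&$(\Omega(1),\ 1-O(1/n))$&Theorem~\ref{thm:2n}\\\hline
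Subadditive, goods $\le\MMS/3$&random&$(\Omega(1),\ 1-O(1/n))$&Corollary~\ref{cor:small}\\\hline
\end{tabular}
\caption{Guarantees that hold for all agents simultaneously.}\label{tab}
\end{table}

Our results concern information rather than computation. The algorithm sees the whole valuation of an arriving agent and may spend unbounded time on it. The constants are very small, and we have not tried to improve them.

\subsection{Technical Overview}

Online algorithms for subadditive welfare \cite{CC23,CD26} rest on a symmetry. The goods available to an agent in a few equally likely worlds cover her bundle, so she does well in one of these worlds. This serves each agent with constant probability. We need a failure probability of about $1/n$ per agent, and we cannot sacrifice the early agents as a sample.

\paragraph{From a constant chance to certainty.}
Suppose that, given the entire past, an agent succeeds with constant probability over her \emph{own} coins. Run constantly many copies of the process on disjoint random sets of goods. The agent can correlate her coins across the copies so that one copy surely succeeds, while each copy keeps its original law. It therefore suffices to show that her conditional expected value, which we call her \emph{prospect}, is constant with high probability.

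\paragraph{Reducing the rivals to $O(\log n)$.}
Time is cut into doubling phases. In each phase agents place random bids, and must beat reserves obtained by simulating the bids of earlier agents. Swapping a real agent with a simulated one preserves the law of the process. Talagrand's inequality then shows that, with high probability, an agent has constant value in goods that only $O(\log n)$ earlier agents of her phase have won.

\paragraph{Serving the early agents.}
An agent who arrives near time $t$ claims at least about $n/t$ bundles and uses one. Each unused claim expires with probability $1/2$ at every phase boundary. This gives every phase a fresh symmetry against all earlier phases together, so the losses do not accumulate.

\paragraph{The remaining rivals.}
A few rivals can still ruin a subadditive agent. As in the offline proofs, we use LP duality to distinguish two kinds of agents. A \emph{priced} agent has her value dominated by an additive measure of small total mass. Where this measure is higher than in a small sample of agents, she has little competition. Where it is lower, no single rival matters. An \emph{abundant} agent has polynomially many good bundles, and hides the one she uses among decoys. A later agent takes a random half of these decoys, so $O(\log n)$ rivals cannot exhaust them.

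\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and tools. Section~\ref{sec:frame} states the central proposition on prospects, which is proved in Sections~\ref{sec:warm}--\ref{sec:rest}. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:add} gives the high-probability guarantees, and Section~\ref{sec:rel} discusses related work.

\section{Preliminaries and Probabilistic Tools}\label{sec:prelim}

\subsection{Problem Setting}

A \emph{valuation} is a monotone function $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$ and $v(X\cup Y)\le v(X)+v(Y)$. If $v$ is a valuation, $B$ is a random set and $\lambda>0$, then $X\mapsto\E\, v(B\cap X)$ and $\min\{v,\lambda\}$ are valuations. For a vector $p\in\mathbb R^M$ we write $p(X)=\sum_{e\in X}p(e)$.

An adversary fixes $n$ valuations, which then arrive in a uniformly random order $\pi$. In round $t$ the algorithm sees the valuation $v_t$ and irrevocably gives the agent some unallocated goods. We write $u_t=n-t+1$.

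\paragraph{Normalization.}
If $|M|<n$, all shares are zero. Otherwise, replace any valuation of share zero by the valuation that equals $1$ on all nonempty sets. Scale each valuation to have share $1$ and truncate it at $1$. Every agent now has $v\le1$ and has $n$ disjoint bundles of value $1$.

\subsection{Tools}

\begin{theorem}[{Talagrand \cite[Theorem 3.1.1]{Tal95}}]\label{thm:tal}
Let $Y$ be an event of positive probability in a finite product probability space. Let $d_Y(x)=\min_{y,y'\in Y}|\{j:x_j\notin\{y_j,y'_j\}\}|$. Then $\Pr[d_Y(x)\ge D]\le 2^{-D}\Pr[Y]^{-2}$ for every $D\ge0$.
\end{theorem}

\begin{lemma}[Covering]\label{lem:cover}
Let $Y\subseteq[K]^I$ have uniform measure greater than $\sqrt K\,2^{-D/2}$. There are $2K$ points of $Y$ and a set $J\subseteq I$ with $|J|\le KD$ such that, in every coordinate outside $J$, these points take all $K$ values.
\end{lemma}
\begin{proof}
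For uniform $x$, each of the $K$ shifts $x+i\mathbf 1 \pmod K$ has $d_Y\ge D$ with probability less than $1/K$. Fix an $x$ for which no shift does. For each shift take two points of $Y$ attaining $d_Y$, and put the unmatched coordinates into $J$.
\end{proof}

\begin{lemma}[Conditioning]\label{lem:cond}
Let $x_1,x_2,\dots$ be finitely many independent, finitely supported random variables, and let $Y$ be an event of positive probability. Call a value $b$ of $x_j$ \emph{exceptional} if $\Pr[x_j=b\mid Y]>4\Pr[x_j=b]$. Given $Y$, the expected number of variables with exceptional values is at most $2\ln(1/\Pr[Y])$.
\end{lemma}
\begin{proof}
Let $X$ be this number and $\bar X=\E[X\mid Y]$. Then $\E X\le\bar X/4$. By Jensen's inequality and independence, $\Pr[Y]e^{\bar X}\le\E e^X\le e^{(e-1)\E X}\le e^{\bar X/2}$.
\end{proof}

The next lemma is a rescaled form of \cite[Claim 3.3]{FF26}, which builds on \cite{NPS24,LS26,MNPSSS26}. We include its short proof.

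\begin{lemma}[Prior-free bids]\label{lem:bid}
Let $w$ be a valuation, $B\subseteq M$, and $b\ge1$ an integer. There is a finitely supported random vector $x\in\mathbb R_{\ge0}^M$, zero outside $B$ and with $\E x(e)\le b+1$ for all $e$, such that
\[
\Pr\bigl[w(\{e:x(e)>y(e)\})<w(B)/2\bigr]\le 1/b
\]
for every random vector $y\ge0$ that is independent of $x$ and has $\E y(e)\le1$ for all $e$.
\end{lemma}
\begin{proof}
First let $y\in\{0,\dots,T\}^B$ have a known law. Put $y^0=y$, draw independent copies $y^1,\dots,y^b$, and bid $x=1+\max_{i\ge1}y^i$ on $B$. Let $B_i$ consist of the goods of $B$ on which $y^i$ is not the strict maximum. Any two of these sets cover $B$, so at most one has value below $w(B)/2$. The bid wins $B_0$, so it fails with probability at most $1/(b+1)$.

The admissible laws of $x\in\{0,\dots,T+1\}^B$ and of $y$ form polytopes. By the minimax theorem, one law of $x$ has this guarantee against all laws of $y$. For general $y$, apply it to $\min\{\lfloor y\rfloor,T\}$. Since $x$ is integral, this adds at most $|B|/T$ to the failure probability. Take $T$ large.
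\end{proof}

We also use the standard bound
\begin{equation}\label{eq:bin}
\E\bigl[1/(1+\mathrm{Bin}(m,p))\bigr]\le 1/((m+1)p).
\end{equation}

\section{Proposal Schemes}\label{sec:frame}

\subsection{Single rounds and bundle rounds}

Fix a target value $\tau\in(0,1]$. The \emph{large} goods of $v$ are $L(v)=\{e:v(\{e\})\ge\tau\}$, and the other goods are \emph{small}. Put $k(v)=n-|L(v)|$. The agent has at least $k(v)$ disjoint bundles of small goods of value $1$. We write $L_t=L(v_t)$ and $k_t=k(v_t)$.

To decide who will receive a single good, we use a variant of the shadow process of \cite{CHKMS26}. Fix an ordering of $M$. Let $\sh_1=\emptyset$ and $q_t=n-|\sh_t|$. If $|L_t\setminus\sh_t|\ge q_t/2$, then $t$ is a \emph{single round}, and $\sh_{t+1}$ is $\sh_t$ plus the first good of $L_t\setminus\sh_t$. Otherwise $t$ is a \emph{bundle round} and $\sh_{t+1}=\sh_t$. This process runs online and depends only on $\pi$.

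Let $Q$ be the total number of bundle rounds. Then $q_t\ge\max\{u_t,Q\}$. Since $k_t=q_t+|\sh_t\setminus L_t|-|L_t\setminus\sh_t|$, every bundle round satisfies
\begin{equation}\label{eq:k}
k_t>q_t/2+|\sh_t\setminus L_t|\ge\max\{u_t,Q\}/2 .
\end{equation}

\begin{definition}[Proposal scheme]
Let $\omega_0,\dots,\omega_n$ be independent uniform \emph{seeds} in $[0,1]$, independent of $\pi$, and let $\mathcal F_t=(\pi,\omega_0,\dots,\omega_{t-1})$. A \emph{proposal scheme} computes a set $A_t$ from $v_1,\dots,v_t$ and $\omega_0,\dots,\omega_t$. The sets must be pairwise disjoint, and empty in single rounds. In a bundle round, $A_t$ must avoid $L_t$ and satisfy $\Pr[e\in A_t\mid\mathcal F_t]\le1/k_t$ for all $e$. The \emph{prospect} of round $t$ is $V_t=\E[v_t(A_t)\mid\mathcal F_t]$.
\end{definition}

\begin{proposition}\label{prop:key}
There are absolute constants $c_1>0$ and $C$ such that the following holds for every $\tau$ and every integer $N_*\ge C$. There are at most $C+N_*$ proposal schemes, on common seeds, such that with probability at least $1-C/\sqrt{N_*}$ every bundle round has prospect at least $c_1$ in some scheme.
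\end{proposition}

Different random choices below use independent parts of the seeds. Some of our constructions compute sets in rounds where no proposal is wanted. Those sets are replaced by $\emptyset$ in the output, and the internal computation is unchanged.

\subsection{Epochs}

The agents in the last rounds may have few bundles of small goods, so our parameters shrink with time. Put $\eps=1/20$, $N_0=n$ and $N_{h+1}=\lceil N_h^{1-\eps}\rceil$. As long as $N_h>N_*$, \emph{epoch} $h$ consists of the rounds with $N_{h+1}<u_t\le N_h$, and its \emph{scale} is $N_h$. The remaining rounds, at most $N_*$ of them, form the \emph{tail}.

When a round or epoch is under discussion, $N$ denotes its scale and
\[
D=\lceil4\log_2N\rceil+1,\qquad\text{so that}\qquad \sqrt2\,2^{-D/2}\le N^{-2},\qquad 2^{2D}\le16N^8 .
\]
Since $N>C$, we freely use inequalities that hold for all sufficiently large $N$. In particular $N_{h+1}\le N_h^{0.96}\le N_h/2$, and for $\alpha\ge\eps$ a sum of terms $N_h^{-\alpha}$ over distinct epochs is at most twice its largest term. An epoch has at most $N$ rounds. By \eqref{eq:k}, its bundle rounds have $1/k_t\le2N^{\eps-1}$.

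A bundle round $t$ of an epoch is \emph{light} if the sum of $1/k_j$ over the bundle rounds $j\le t$ of that epoch is at most $N^{-3\eps}$. Otherwise it is \emph{heavy}.

\begin{lemma}\label{lem:heavy}
For every $\pi$, all heavy rounds satisfy $t>n^{1-3\eps}/4$ and lie within $12$ consecutive epochs.
\end{lemma}
\begin{proof}
Bundle rounds with $t\le n^{1-3\eps}/4$ lie in epoch $0$ and have $1/k_t\le4/n$, so they are light. If an epoch contains a heavy round, then \eqref{eq:k} gives both $Q\cdot2N^{\eps-1}>N^{-3\eps}$ and $N\cdot2/Q>N^{-3\eps}$. Hence $N^{3/4}<Q<N^{6/5}$. Two such epochs $h<h'$ therefore have $N_{h'}>N_h^{5/8}$. As $0.96^{12}<5/8$, we get $h'-h<12$.
\end{proof}

\subsection{Abundant and priced agents}

The following dichotomy refines the packing--covering duality of \cite{FF26,NPS26} by a pigeonhole argument over levels, in the spirit of \cite{DKL20}. Put $c_0=1/1040$.

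\begin{lemma}\label{lem:dich}
Let $k=k(v)\ge1$. At every scale $N$ there is a random set $B$ of small goods for which one of the following holds.
\begin{itemize}
\item \emph{(Abundant)} Always $v(B)\ge1/2$, and $\Pr[e\in B]\le 1/(kN^{26})$ for all $e$.
\item \emph{(Priced)} $\Pr[e\in B]\le1/k$ for all $e$. Moreover, there are a valuation $w\le v$ and a vector $\mu\ge0$ such that always $w(B)\ge c_0$, and
\begin{equation}\label{eq:mu}
\mu(M)\le N^{\eps},\qquad \E\,w(B\cap X)\le\mu(X)\quad\text{for all }X\subseteq M .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu(\alpha)$ be the fractional packing number of the sets of small goods of value at least $\alpha$. Normalizing an optimal packing gives a random such set that contains each good with probability at most $1/\nu(\alpha)$. We have $\nu(1)\ge k$. If $\nu(1/2)\ge kN^{26}$, the first case holds.

Otherwise, among the $520$ steps of length $c_0$ from $1$ down to $1/2$, there is one with $\nu(\alpha-c_0)\le N^\eps\nu(\alpha)$. Draw $B$ from the packing at level $\alpha$. By LP duality there are prices $p\ge0$ with $p(M)=\nu(\alpha-c_0)$ such that every set of small goods of price below $1$ has value below $\alpha-c_0$. Define
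\[
w(X)=\min_{T\subseteq M}\{v(X\setminus T)+p(T)\},\qquad \mu(e)=p(e)\Pr[e\in B].
\]
Then $w$ is a valuation with $w\le v$ and $w\le p$, and \eqref{eq:mu} follows. For $T\subseteq B$, either $p(T)\ge1$ or $v(B\setminus T)\ge v(B)-v(T)>c_0$. So $w(B)\ge c_0$.
\end{proof}

For each valuation and scale we fix one case and its data. We set $\mu=0$ for valuations that are not priced, including those with $k(v)\le 0$. The data of $v_t$ are written $B_t,w_t,\mu_t$.

\section{Warm-Up: Priced Agents Facing Little Competition}\label{sec:warm}

In a \emph{direct scheme}, each participating round draws $B_t$, requests a subset of it, and is proposed those requested goods that no earlier round has requested. Suppose round $t$ requests $B_t\cap X$, where $X$ is determined by $\pi$. If $U$ is the union of the earlier requests, then \eqref{eq:mu} gives
\begin{equation}\label{eq:direct}
V_t\ge\E\,w_t(B_t\cap X)-\mu_t(U),
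\end{equation}
where the expectation is over $B_t$ only. If $\E[\mu_t(U)\mid\pi]\le3N^{-2\eps}$, then by Markov's inequality $\mu_t(U)>c_0/4$ has conditional probability at most $N^{-\eps}$. So it happens in all of $40$ independent runs with conditional probability at most $N^{-2}$.

\begin{lemma}\label{lem:light}
There are $40$ schemes such that each round $t$ outside the tail satisfies the following with probability at least $1-N^{-2}$: if $t$ is light and $v_t$ is priced, then one of its prospects is at least $c_0/4$.
\end{lemma}
\begin{proof}
Use $40$ runs of the direct scheme in which the light rounds with priced agents request all of $B_t$. Given $\pi$, a good lies in $U$ with probability at most $\sum N_h^{-3\eps}\le2N^{-3\eps}$, where the sum is over the epochs so far. Hence $\E[\mu_t(U)\mid\pi]\le2N^{-2\eps}$.
\end{proof}

For heavy rounds we use a small sample. Fix an epoch, and take the data of all agents at its scale $N$. Put
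\[
s=\lceil N^{5\eps}\rceil,\qquad\theta(e)=\max_{j\le s}\mu_j(e),\qquad\text{so that }\ \theta(M)\le sN^\eps .
\]
By Lemma~\ref{lem:heavy}, heavy rounds come after round $s$. A good $e$ is \emph{high} for a priced valuation if $\mu(e)>\theta(e)$, and \emph{low} otherwise. Split $B=B^{\rm hi}\cup B^{\rm lo}$ accordingly. The valuation is \emph{high} if $\E\,w(B^{\rm hi})\ge c_0/2$. Otherwise it is \emph{low}, and then $\E\,w(B^{\rm lo})\ge c_0/2$.

\begin{lemma}\label{lem:high}
For each epoch there are $40$ schemes such that each of its rounds $t$ satisfies the following with probability at least $1-2N^{-2}$: if $t$ is heavy and $v_t$ is priced and high, then one of its prospects is at least $c_0/4$.
\end{lemma}
\begin{proof}
Use $40$ runs of the direct scheme in which the heavy rounds of the epoch with priced agents request $B_t^{\rm hi}$. Fix $t>s$. Let $\chi(e)$ count the rounds $j$ of the epoch with $s<j<t$ and $\mu_j(e)>\theta(e)$. Call $e$ \emph{crowded} if $\chi(e)\ge N^{1-4\eps}$.

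Condition on the agent in round $t$. Rank by $\mu(e)$ the agents in the first $s$ rounds and in the rounds of the epoch before $t$, breaking ties by identity. If $e$ is crowded, the top $\lceil N^{1-4\eps}\rceil$ of them all avoid the first $s$ rounds. This has probability at most
\[
\bigl(N/(N+s)\bigr)^{N^{1-4\eps}}\le\exp(-N^\eps/2).
\]
By Markov's inequality, with probability at least $1-N^{-2}$ the crowded goods have $\mu_t$-mass at most $N^{-2\eps}$. Given $\pi$, any other good lies in $U$ with probability at most $N^{1-4\eps}\cdot2N^{\eps-1}$. For such orders $\E[\mu_t(U)\mid\pi]\le3N^{-2\eps}$, and \eqref{eq:direct} applies.
\end{proof}

\section{Auctions and Expiring Claims}\label{sec:auction}

We now build two procedures, which will serve both the low agents and the abundant agents.

Let $H=\lceil\log_2n\rceil$, $t_{-1}=0$, and $t_a=\lceil n/2^{H-a}\rceil$ for $0\le a\le H$. \emph{Phase} $a$ consists of the rounds $t_{a-1}<t\le t_a$, and has at most $2n/2^{H-a}$ rounds. For $a\ge1$, the \emph{partner} of such a round is round $t-t_{a-1}$, which precedes the phase. Rounds in phases $a<H$ have $u_t>n/2$, so they lie in epoch $0$.

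\subsection{The auction within a phase}

A \emph{bidding rule} specifies an integer $s\ge0$ and a number of bids for each round. For each round $t$ and valuation $v$, it also specifies a finitely supported law of bids in $\mathbb R_{\ge0}^M$. This law may depend on $v_1,\dots,v_s$, and all bids are zero in phases with $t_{a-1}<s$. Each phase runs as follows.
\begin{enumerate}
\item For each round $t$ of the phase, use $\omega_0$ to simulate the independent bids that the partner's valuation would place in round $t$. The \emph{reserve} of a good is its largest simulated bid, or $0$ if there are none.
\item In round $t$, use $\omega_t$ to draw the independent bids of $v_t$. Let $T_{t,i}$ be the set of goods on which her $i$-th bid strictly exceeds both the reserve and her other bids. Her \emph{territory} is $T_t=\bigcup_iT_{t,i}$.
\end{enumerate}
Territories of different rounds may overlap.

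The \emph{rival bids} of round $t$ are all simulated bids of its phase, together with the real bids of the earlier rounds of its phase. Let $W_{t,i}\subseteq T_{t,i}$ be the set of goods on which bid $i$ also strictly exceeds every rival bid. For a valuation $w_t$ determined by $t$ and $v_t$, put
\[
F_t(X)=\E\bigl[w_t(W_{t,i}\cap X)\bigm|\pi,\text{ rival bids}\bigr].
\]
This is a valuation, and it does not depend on $i$. For a set $J$ of rounds, let $X(J)$ be the set of goods that lie in no territory $T_j$ with $j<t$ in the same phase and $j\notin J$.

\begin{lemma}[Few rivals]\label{lem:few}
For each round $t$ outside the tail, with probability at least $1-N^{-2}$ there is a set $J$ of at most $s+2D$ earlier rounds of its phase with $F_t(X(J))\ge F_t(M)/4$.
\end{lemma}
\begin{proof}
Let $J_0$ consist of the rounds $j<t$ of the phase whose partner is among the first $s$ rounds, so $|J_0|\le s$. Each other round $j<t$ of the phase involves two agents, one real and one simulated, each with a list of bids. Condition on these unordered pairs, on the agents in all other positions, and on all other rival bids. The orientations of the pairs are then independent fair bits, and $F_t$ does not depend on them.

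Let $Y$ be the set of orientations for which the conclusion fails, and suppose $\Pr[Y]>N^{-2}$. Lemma~\ref{lem:cover} gives four orientations in $Y$ and a set $J_1$ of at most $2D$ pairs, such that every other pair appears both ways. Put $J=J_0\cup J_1$.

Consider a good $e$, and an agent who has the largest bid on $e$ among the pairs outside $J$. In one of the four orientations she is simulated. There the reserve is at least every real bid of these pairs, so $e\in X(J)$. (If there are no such pairs, $e\in X(J)$ trivially.) The four sets $X(J)$ thus cover $M$, and one of them has value at least $F_t(M)/4$. This contradicts the definition of $Y$.
\end{proof}

\subsection{Combining the phases}

A \emph{supply} is an online randomized rule that outputs sets $P_{t,1},\dots,P_{t,m_t}$ in each round $t$, where $m_t\ge2^{H-a}$ in phase $a$. All sets output within one phase must be disjoint. Let $\mathcal G_t$ consist of $\pi$ and the supply's randomness before round $t$. We require that, given $\mathcal G_t$, the sets $P_{t,r}$ have the same law for all $r$. For $w_t\le v_t$ as above, put
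\[
G_t(X)=\E[w_t(P_{t,r}\cap X)\mid\mathcal G_t].
\]
The following \emph{ticket procedure} turns a supply into disjoint proposals, using fresh randomness.
\begin{enumerate}
\item Round $t$ creates \emph{tickets} $(t,r)$ for $r\le m_t$. For each ticket it tosses one fair coin per later phase. A ticket \emph{expires} at the start of the first phase whose coin is tails. It is \emph{lasting} if none of its coins is tails.
\item Ticket $(t,r)$ \emph{claims} the goods of $P_{t,r}$ that no unexpired ticket has claimed.
\item Round $t$ \emph{selects} one of its lasting tickets uniformly at random. The set $A_t$ is the claim of this ticket minus $\bigcup_{j<t}A_j$. If there is no lasting ticket, $A_t=\emptyset$.
\end{enumerate}
The claims of unexpired tickets are disjoint, and selections do not affect claims.

Consider the moment just after the expirations at the start of phase $a$. For a set $I$ of tickets from earlier phases, let $O_a(I)$ be the set of goods not claimed at that moment by an unexpired ticket outside $I$. For a round $t$ of phase $a$ outside the tail, let $I_t$ maximize $G_t(O_a(I))$ subject to $|I|\le2D$, with ties broken in a fixed way. In the version \emph{with cancellations}, round $t$ makes the tickets of $I_t$ expire just before Step 2.

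\begin{lemma}[Expiring claims]\label{lem:ticket}
For each round $t$ outside the tail, the following hold with probability at least $1-N^{-2}$.
\begin{enumerate}
\item[(i)] Without cancellations, $V_t\ge\frac18G_t(M)-\frac12\sum_{(j,r)\in I_t}G_t(P_{j,r})$.
\item[(ii)] With cancellations, $V_t\ge\frac18G_t(M)$ unless a selected ticket has been cancelled by the end of round $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\mathcal G_t$ and on the coins for phases before $a$. This fixes $G_t$, the tickets that are unexpired at the end of phase $a-1$, and their disjoint claims. The phase-$a$ coins of these tickets are independent and fair.

Suppose $G_t(O_a(I_t))<G_t(M)/4$ with probability greater than $N^{-2}$. Lemma~\ref{lem:cover} gives four such outcomes and a set $I$ of at most $2D$ tickets, such that every other ticket expires in one of the four. The four sets $O_a(I)$ then cover $M$. So one of them has value at least $G_t(M)/4$, a contradiction.

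Assume now that $G_t(O_a(I_t))\ge G_t(M)/4$. Round $t$ has a lasting ticket with probability at least $1-1/e>1/2$, and its selection is independent of the supply. Earlier claims of the same phase do not meet $P_{t,r}$. If no selected ticket has been cancelled, then all selected tickets are unexpired, and Step 3 removes nothing. Hence, if $(t,r)$ is selected, $A_t$ contains $P_{t,r}\cap O_a(I_t)$ in case (ii). In case (i), it contains this set minus $\bigcup_{(j,r')\in I_t}P_{j,r'}$. Both bounds follow by subadditivity.
\end{proof}

In both applications below, $P_{t,r}$ lies inside a single draw of $B_t$, whose index is chosen independently of the draws. So the output satisfies the conditions on a proposal scheme.

\section{Low Agents and Abundant Agents}\label{sec:rest}

\subsection{Low agents}

Fix an epoch, with $s$ and $\theta$ as in Section~\ref{sec:warm}. Put $\rho=1/200$, $\zeta=sN^{3\eps-1}$ and $c_1=\rho c_0/800$.

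A round of phase $a$ has $m_t=2^{H-a}$ bids. They are zero unless $t$ lies in the epoch, $t>n^{1-3\eps}/4$, and the valuation $v$ is priced with $k(v)\ge u_t/2$. In that case each bid is drawn as follows. With probability $\rho$ draw $B$, and if $\theta(B)\le\zeta$, bid on $B^{\rm lo}$ by Lemma~\ref{lem:bid} with the valuation $w$ and $b=2$. In all other cases bid zero.

The rule does not depend on whether $t$ is a bundle round, so it is a bidding rule. In any phase that can have nonzero bids, $t_{a-1}\ge s$ and $m_t\le8N^{3\eps}$. Let $P_{t,r}$ be $T_{t,r}$ minus the earlier territories of the same phase. Run the ticket procedure on this supply, without cancellations.

\begin{lemma}\label{lem:low}
With probability $1-O(N^{\eps-1})$, every heavy round of the epoch whose agent is priced and low has prospect at least $c_1$ in this scheme.
\end{lemma}
\begin{proof}
\emph{The total of the bids.} For $t$ in the epoch, let $g_t(v)=1/k(v)$ if $k(v)\ge u_t/2$, and $g_t(v)=0$ otherwise. The \emph{load} of a phase is the sum of $m_tg_t(v)$ over its rounds in the epoch, with $v$ ranging over the real and the simulated agent. On each good, the expected sum of all bids of the phase is at most $3\rho$ times the load.

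For $a<H$ we have $g_t\le4/n$, so the load is at most $16$. For $a=H$ we have $m_t=1$, and the load consists of two sums, one real and one simulated. Each has mean at most $2$, because $\sum_tg_t(v)\le2$ for every $v$. Each term is at most $2N^{\eps-1}$. Two terms of one sum involve distinct positions of $\pi$, so the mean of their product is at most $n/(n-1)$ times the product of their means. Each sum therefore has variance at most $4N^{\eps-1}+4/(n-1)$. By Chebyshev's inequality, all loads are at most $16$ with probability $1-O(N^{\eps-1})$.

\emph{One rival has little influence.} Let $t$ be a heavy round whose agent is priced and low. The support $U$ of any bid has $\theta(U)\le\zeta$. So \eqref{eq:mu} gives
\begin{equation}\label{eq:infl}
\E\,w_t(B_t^{\rm lo}\cap U)\le\theta(U)\le\zeta .
\end{equation}
In particular $F_t(U)\le\zeta$ and $G_t(U)\le\zeta$. Also $\E\,\theta(B_t)\le2sN^{2\eps-1}$, so $\Pr[\theta(B_t)>\zeta]\le2N^{-\eps}$. Therefore
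\[
\E\bigl[w_t(B_t^{\rm lo})\,\mathbf 1\{\theta(B_t)\le\zeta\}\bigr]\ge c_0/3 .
\]

\emph{Outbidding the rivals.} Condition on an order for which all loads are at most $16$ and $t$ is such a round. The rival bids are then independent. Suppose the event $Y=\{F_t(M)<\rho c_0/24\}$ has probability greater than $N^{-2}$, and condition on $Y$.

Let $x$ be the first bid of round $t$. Let $y$ be the sum of the other bids of round $t$ and of the rival bids that are not exceptional in the sense of Lemma~\ref{lem:cond}. Then $y$ is independent of $x$ and of the set from which $x$ was drawn. Moreover, $\E[y(e)\mid Y]\le4\cdot3\rho\cdot16\le1$. Lemma~\ref{lem:bid} gives
\[
\E\bigl[w_t(\{e:x(e)>y(e)\})\bigm|Y\bigr]\ge\rho\cdot\frac{c_0}3\cdot\frac14 .
\]
The set $W_{t,1}$ contains $\{e:x(e)>y(e)\}$ minus the supports of the exceptional bids. By Lemma~\ref{lem:cond} and \eqref{eq:infl},
\[
\E[F_t(M)\mid Y]\ge\rho c_0/12-4\zeta\ln N\ge\rho c_0/24 .
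\]
This contradicts the definition of $Y$. So $\Pr[Y]\le N^{-2}$.

\emph{Conclusion.} By a union bound over the rounds of the epoch, with probability $1-O(N^{\eps-1})$ every such round has $F_t(M)\ge\rho c_0/24$ and satisfies the conclusions of Lemmas~\ref{lem:few} and~\ref{lem:ticket}. A territory of the phase lies in the supports of $m_t$ bids, so
\[
G_t(M)\ge F_t(X(\emptyset))\ge\rho c_0/96-(s+2D)m_t\zeta .
\]
Each $P_{j,r}$ lies in the support of one bid, so $V_t\ge G_t(M)/8-D\zeta$. Both error terms are $O(N^{16\eps-1})=O(N^{-1/5})$. Hence $V_t\ge\rho c_0/800$.
\end{proof}

\subsection{Abundant agents}

A single scheme serves the abundant agents of all epochs. We take $s=0$ and $w_t=v_t$. A round of scale $N$ has $R_t=N^{11}$ and places $R_t^2$ bids, indexed by pairs $(z,r)\in[R_t]^2$. An abundant valuation draws each bid by drawing $B$ and applying Lemma~\ref{lem:bid} with $b=N^2$. All other bids are zero, and in the tail $R_t=1$. A good of $T_{t,(z,r)}$ has \emph{label} $z$ in round $t$.

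Within each phase, overlaps between territories are resolved by decoys. At the start of the phase no good has a holder. Round $t$ then does the following.
\begin{enumerate}
\item It draws a \emph{true label} $z_t\in[R_t]$ uniformly.
\item For each earlier round $j$ of the phase and each $z\in[R_j]$, it tosses a fair coin. It \emph{respects} $(j,z)$ if $z=z_j$ or the coin is heads.
\item It becomes the \emph{holder} of each $e\in T_t$, unless it respects $(j,z)$, where $j$ is the current holder of $e$ and $z$ is the label of $e$ in round $j$.
\item For $r\in[R_t]$, it lets $P_{t,r}$ be the set of goods of $T_{t,(z_t,r)}$ that it now holds.
\end{enumerate}
A good held under a true label does not change holder during the phase, so this is a supply with $m_t=R_t$. Run the ticket procedure on it, with cancellations.

\begin{lemma}\label{lem:abund}
With probability $1-O(1/N_*)$, every bundle round outside the tail whose agent is abundant has prospect at least $1/1024$ in this scheme.
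\end{lemma}
\begin{proof}
Fix a round $t$ outside the tail. Each step below concerns the case that $v_t$ is abundant.

\emph{Outbidding the rivals.} Condition on $\pi$. On each good, the bids of one agent at scale $N$ have expected sum at most $N^{22}(N^2+1)N^{-26}\le2N^{-2}$. All real and simulated bids of a phase therefore have expected sum at most $\sum_h4/N_h\le1$. By Lemma~\ref{lem:bid}, $\Pr[v_t(W_{t,i})<1/4]\le N^{-2}$. By Markov's inequality, $F_t(M)\ge1/8$ except with probability $2N^{-2}$.

By Lemma~\ref{lem:few}, except with a further probability $N^{-2}$, there is a set $J$ with $|J|\le2D$ such that $X=X(J)$ has $F_t(X)\ge1/32$. We choose $J$ as a function of $\pi$ and the rival bids, and condition on these.

\emph{Avoiding the true labels.} Before round $t$, only rounds in $J$ can hold goods of $X$. Condition also on which pairs $(j,z)$ with $j\in J$ each later member of $J$ respects. This determines the holder of every good of $X$.

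Let $Z_j$ be the set of labels $z$ for which all later members of $J$ respect $(j,z)$. The observed pattern has the same likelihood for all true labels in $\prod_{j\in J}Z_j$, and likelihood zero otherwise. So the labels $z_j$, $j\in J$, are conditionally independent, and $z_j$ is uniform on $Z_j$.

Let $X'$ be $X$ minus the goods held under a true label. If $J=\emptyset$, then $X'=X$. Otherwise put $\ell=\min_j|Z_j|$, and for each $j\in J$ draw a uniformly random sequence of $\ell$ distinct elements of $Z_j$. This gives $\ell$ versions of $X'$, each with the correct law, and any two of them cover $X$. At most one version has value below $F_t(X)/2$. So $F_t(X')<F_t(X)/2$ with conditional probability at most $1/\ell\le\sum_j1/|Z_j|$.

Before we condition on the pattern, $|Z_j|-1$ is binomial with $R_j-1$ trials and success probability at least $2^{-2D}$. Also $R_j\ge N^{11}$, because scales do not increase with time. By \eqref{eq:bin}, we get $F_t(X')\ge1/64$ except with a further probability $2D\,2^{2D}N^{-11}\le N^{-2}$.

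\emph{Taking half of the decoys.} Each good of $X'$ either has no holder, or is protected from round $t$ exactly when one particular coin of round $t$ is heads. The unprotected parts of $X'$ under a coin outcome and under its complement therefore cover $X'$. The bids, the coins and $z_t$ are independent, and $P_{t,r}$ contains the unprotected goods of $W_{t,(z_t,r)}\cap X'$. Hence $G_t(M)\ge F_t(X')/2\ge1/128$.

\emph{Cancellations.} At most $O(n\log n)$ tickets are ever cancelled. All of them come from phases $a<H$, where $R_j=n^{11}$ and each ticket is lasting with probability at least $1/(2n)$. Cancellations do not depend on selections. So, given everything except the selections, a round with $\ell\ge1$ lasting tickets selects a cancelled one with probability $O(n\log n/(\ell+1))$. By \eqref{eq:bin} and a union bound, some selected ticket is cancelled with probability $O(n^{-8}\log n)$.

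Lemma~\ref{lem:ticket}(ii) now gives $V_t\ge1/1024$. The total failure probability is $\sum_hO(N_h\cdot N_h^{-2})+O(n^{-8}\log n)=O(1/N_*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Give each tail round a scheme of its own. If it is a bundle round, this scheme proposes a uniformly random one of $k_t$ disjoint bundles of small goods of value $1$. If $n\le N_*$, we are done. Otherwise add the $41$ schemes of Lemmas~\ref{lem:light} and~\ref{lem:abund}.

Lemmas~\ref{lem:high} and~\ref{lem:low} give $41$ further schemes for each epoch. We keep their proposals only in heavy rounds. By Lemma~\ref{lem:heavy}, in each residue class of epochs modulo $12$, at most one epoch makes nonempty proposals. So these schemes merge into $12\cdot41$ schemes.

A bundle round outside the tail has an agent who is abundant or priced. In the priced case the round is light, or it is heavy and the agent is high or low. The four lemmas cover these cases. Their total failure probability is $\sum_hO(N_h^{\eps-1})=O(N_*^{-1/2})$.
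\end{proof}

\section{Main Result: Constant MMS for Subadditive Valuations}\label{sec:main}

Put $\Gamma=\lceil64/c_1\rceil$. Apply Proposition~\ref{prop:key} with $N_*=\lceil(4\Gamma C/\delta)^2\rceil$, and let $\Sigma=C+N_*$, with $C$ taken to be an integer. Choose an integer $K=O(\delta^{-4})$ such that $\eta:=\Gamma\Sigma/K\le(\delta/100)^2$. Put $\lambda=c_1/(8K)$ and $\tau=c\delta^5$, where $c$ is a sufficiently small absolute constant.

\subsection{The algorithm}

Give each good an independent uniform color in $[K]$. We run $\Gamma$ copies of the family of schemes, with independent initial seeds $\omega_0^\gamma$. Each pair (copy, scheme) is assigned a color of its own. Goods with an assigned color are \emph{marked}, so each good is marked with probability at most $\eta$. Let $S_t$ and $U_t$ be the goods actually allocated before round $t$ in single rounds and in bundle rounds, respectively.

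\begin{enumerate}
\item \textbf{Single round.} Give the agent the first unallocated good of $L_t$, if there is one. Draw independent uniform seeds $\omega_t^1,\dots,\omega_t^\Gamma$.
\item \textbf{Bundle round.} The \emph{candidate} of a pair (copy, scheme) consists of the goods of its proposal that have its color and lie outside $S_t$. Let $E_\gamma\subseteq[0,1]$ be the set of values of $\omega_t^\gamma$ for which some candidate of copy $\gamma$ has value at least $\tau$.
\begin{enumerate}
\item If every $E_\gamma$ has measure at least $1/\Gamma$, choose subsets $E'_\gamma\subseteq E_\gamma$ of measure exactly $1/\Gamma$. Pick $\gamma^*$ uniformly from $[\Gamma]$. Draw $\omega_t^{\gamma^*}$ uniformly from $E'_{\gamma^*}$, and each other $\omega_t^\gamma$ uniformly from $[0,1]\setminus E'_\gamma$. Give the agent a candidate of copy $\gamma^*$ of value at least $\tau$.
\item Otherwise give her nothing, and draw independent uniform seeds.
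\end{enumerate}
\end{enumerate}

The allocation is feasible. Candidates of different pairs have different colors, and the proposals of one pair are disjoint.

Given $\pi$, the coloring and all earlier seeds, each $\omega_t^\gamma$ is uniform. Therefore \emph{the seeds of any one copy are independent and uniform, and they are independent of $\pi$ and of the coloring}. In particular, Proposition~\ref{prop:key} applies to each copy.

\subsection{Restricting to one color}

\begin{lemma}\label{lem:color}
Let $v\le1$ be a valuation. Let $A$ be a random set of its small goods with $\E\,v(A)\ge c_1$ and $\Pr[e\in A]\le1/k$ for all $e$. Let $X$ be a fixed color class of an independent coloring. With probability at least $1-2\cdot2^{-c_1\lambda k/(16\tau)}$ over the coloring, every set $S$ containing at most $2k$ small goods satisfies
\[
\Pr\nolimits_A\bigl[v((A\cap X)\setminus S)\ge\tau\bigr]\ge1/\Gamma .
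\]
\end{lemma}
\begin{proof}
Put $D_0=\log_2K+4$. Since $c$ is small, $KD_0\tau<c_1/4$ and $\tau\le c_1\lambda/64$. We have $\Pr[v(A)\ge c_1/2]\ge c_1/2$. For each fixed $A$ with $v(A)\ge c_1/2$, we claim that $\Pr_X[v(A\cap X)<\lambda]\le1/4$. Otherwise Lemma~\ref{lem:cover} covers all but $KD_0$ goods of $A$ by $2K$ sets of value below $\lambda$. This gives $v(A)<2K\lambda+KD_0\tau<c_1/2$, a contradiction.

Define the valuation $\Phi(X)=\E_A\min\{v(A\cap X),\lambda\}$. By the claim and Markov's inequality, $\Phi(X)\ge c_1\lambda/4$ with probability at least $1/2$. Each good has $\Phi(\{e\})\le\tau/k$.

Let $Y=\{X:\Phi(X)<c_1\lambda/16\}$ and $D_1=c_1\lambda k/(8\tau)$. By subadditivity, a set with $d_Y(X)<D_1$ has $\Phi(X)<c_1\lambda/8+D_1\tau/k=c_1\lambda/4$. So $\Pr[d_Y(X)\ge D_1]\ge1/2$, and Theorem~\ref{thm:tal} gives $\Pr[Y]\le\sqrt2\,2^{-D_1/2}$.

For $X\notin Y$ we have $\Phi(X\setminus S)\ge c_1\lambda/16-2\tau\ge c_1\lambda/32$. On the other hand, $\Phi(X\setminus S)\le\tau+\lambda\Pr_A[v((A\cap X)\setminus S)\ge\tau]$. The probability is therefore at least $c_1/64\ge1/\Gamma$.
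\end{proof}

\subsection{Large goods}

The next lemma adapts the shadow coupling of \cite[Section 6]{CHKMS26}.

\begin{lemma}\label{lem:single}
With probability at least $1-\delta/4$, every single round gives its agent a large good, and every bundle round has $|S_t\setminus L_t|\le k_t$.
\end{lemma}
\begin{proof}
By induction, $\sh_t\subseteq S_t\cup U_t$. Indeed, when the shadow process adds a good, all earlier goods of $L_t$ are already allocated. So that good is either already allocated or is allocated now. Also $|S_t|\le|\sh_t|$. With $Z=|\sh_{n+1}\cap U_{n+1}|$, it follows that
\[
|S_t\setminus\sh_t|\le|\sh_t\setminus S_t|\le Z .
\]

Condition on $\pi$. A bundle given in round $t$ can meet $\sh_{n+1}$ only in $\sh_{n+1}\setminus\sh_t$, which has at most $u_t<2k_t$ goods. A given good lies in a given candidate with probability at most $1/(k_tK)$. Hence $\E Z\le2\eta Q$, and $Z\le Q/8$ except with probability $16\eta$. In that case \eqref{eq:k} gives $|S_t\setminus L_t|\le|\sh_t\setminus L_t|+Z\le k_t$ in every bundle round.

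In a single round, the set $L_t\setminus\sh_t$ is determined by $\pi$ and has size $g\ge q_t/2\ge u_t/2$. At least half of it is marked with probability at most $(2\sqrt\eta)^g$. These probabilities sum to at most $2\sum_{g\ge1}(2\sqrt\eta)^g\le8\sqrt\eta$. If less than half is marked, the set contains more than $Q/4\ge Z$ unmarked goods. None of them lies in $U_t$, and at most $Z$ lie in $S_t$, so one is unallocated. Finally, $16\eta+8\sqrt\eta\le\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Except with probability $\Gamma C/\sqrt{N_*}\le\delta/4$, every bundle round has, in every copy, a scheme with prospect at least $c_1$.

Fix a round $t$ and a copy, and condition on $\pi$ and on that copy's earlier seeds. If $t$ is a bundle round and such a scheme exists, apply Lemma~\ref{lem:color} to the proposal of the first one. The coloring is independent of what we conditioned on, and $k_t>u_t/2$. Since $\lambda/\tau=\Omega(1/(c\delta))$, the probability that any of these applications fails is at most
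\[
\Gamma\sum_{u\ge1}2\cdot2^{-c_1\lambda u/(32\tau)}\le\delta/4 .
\]
The conclusion of Lemma~\ref{lem:color} holds for all admissible $S$ at once. So, on the event of Lemma~\ref{lem:single}, we may take $S=S_t$. Then every $E_\gamma$ has measure at least $1/\Gamma$, every bundle round uses Step 2(a), and every single round allocates a large good. Thus all agents receive value at least $\tau=c\delta^5$ with probability at least $1-\delta$.
\end{proof}

\section{Additional Properties}\label{sec:add}

The \emph{$1$-out-of-$2n$ share} is defined like the MMS, using partitions into $2n$ bundles. For this benchmark the last agents also have many bundles, and the failure probability vanishes.

\begin{theorem}\label{thm:2n}
There are an absolute constant $c'>0$ and an online algorithm that, for any $n$ monotone subadditive agents arriving in uniformly random order, gives all agents at least $c'$ times their $1$-out-of-$2n$ share with probability $1-O(1/n)$.
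\end{theorem}
\begin{proof}
We may assume $n>C$. Normalize by the new share and put $k(v)=2n-|L(v)|$. Declare $t$ a bundle round if $k_t>n/2$, and a single round otherwise.

In the construction for Proposition~\ref{prop:key}, replace $u_t$ by $n$ for all $t$, and take $N_*=n-1$. There is now one epoch, of scale $n$, and no tail. Bundle rounds satisfy $k_t>\max\{u_t,Q\}/2$, which is all that the construction uses from \eqref{eq:k}. In Lemma~\ref{lem:low} we have $g_t\le2/n$, so all loads are at most $8$ and Chebyshev's inequality is not needed. The other failure probabilities sum to $O(1/n)$. So constantly many schemes give every bundle round prospect at least $c_1$, with probability $1-O(1/n)$.

Run the algorithm of Section~\ref{sec:main} with a constant $K$ for which $\eta\le1/4$ and with a sufficiently small constant $\tau=c'$. In a single round, give the agent an unallocated \emph{unmarked} large good. She has at least $3n/2$ large goods. By Chernoff's bound, at least $n$ of them are unmarked except with probability $e^{-\Omega(n)}$, and then one is unallocated. In a bundle round $|S_t|\le n<2k_t$, so Lemma~\ref{lem:color} applies. It fails with probability $e^{-\Omega(n)}$. A union bound completes the proof.
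\end{proof}

\begin{corollary}\label{cor:small}
If, in addition, no agent values a single good above a third of her MMS, the same algorithm produces a $(c'/3)$-MMS allocation with probability $1-O(1/n)$.
\end{corollary}
\begin{proof}
In each bundle of an MMS partition, collect goods until their value first reaches $\MMS/3$. The collected set is worth at most $2\MMS/3$, so the rest of the bundle is worth at least $\MMS/3$. Hence the $1$-out-of-$2n$ share is at least $\MMS/3$.
\end{proof}

All of these guarantees also hold when the valuations are drawn i.i.d.\ from an \emph{unknown} distribution over valuations that meet the respective assumptions. Indeed, given the multiset of valuations, their order is uniformly random.

We have not determined the best dependence on $\delta$ in Theorem~\ref{thm:main}. In particular, we do not know whether, with large goods present, subadditive agents can be given a constant fraction of their MMS with probability $1-o(1)$.

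\section{Related Work}\label{sec:rel}

\noindent\emph{Online MMS with agent arrivals.}
The closest work is \cite{CHKMS26}, from which we take the prior-free model, the goal of serving all agents simultaneously, and the shadow process. Li, Wang and Wu \cite{LWW26} give randomized algorithms for additive chores and goods. Kulkarni, Mehta and Shahkar \cite{KMS25} and Zhou \cite{Zho26} study additive agents whose possible types are known in advance.

\medskip\noindent\emph{Offline MMS for subadditive agents.}
The guarantee improved to $\Omega(1/\log\log n)$ in \cite{SS25,Fei25}, to $\Omega(1/\log^*n)$ in \cite{LS26}, and to a constant in \cite{FF26,NPS26}. These works combine several overlapping allocations into one, and \cite{NPS26} does so, in its efficient version, by splitting the goods at random. Our colors play the same role. Theorem~\ref{thm:main} implies the existence of constant-MMS allocations without local search, though with a far smaller constant. Deriving concentration of subadditive functions from Theorem~\ref{thm:tal} is standard \cite{Sch03}.

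\medskip\noindent\emph{Online welfare maximization.}
For XOS bidders, constant ratios are known in random order \cite{KRTV13} and from a single sample \cite{DKLRS24}. For subadditive bidders, Correa and Cristi \cite{CC23} obtained a constant with known priors, using simulated scores as reserves. This was made efficient in \cite{MNPSSS26}. Chawla and Dang \cite{CD26} obtained a constant from a single sample using prior-free random scores, and our auction follows this line of work. Swapping a sample with a real agent is familiar from single-sample prophet inequalities \cite{RWW20}. All of these results bound the expected total value, and so allow many agents to receive nothing. To our knowledge, the expiring claims, the decoys and the coupling of seeds, which let us serve every agent, are new.

\end{document}
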